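# The Price of Optimal Strong Convexity: Tight Confidence Balls for Convex Compositional Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Man and Yang give sub-Gaussian confidence bounds on the objective gap of convex compositional problems, assuming only optimal strong convexity (quadratic growth). For a strongly convex objective, a gap of $\epsilon$ also places the output within $\sqrt{2\epsilon/\mu}$ of one fixed solution. We show that this second guarantee **cannot be extended to optimal strong convexity at the same cost**, whichever optimal solution the algorithm aims for. Its sample complexity is
$$\Theta\Big(\frac{\sigma^2\log^2(\epsilon_0/\epsilon)\log(1/\delta)}{\mu\epsilon}\Big),$$
where $\epsilon_0$ is the initial gap and $\sigma^2$ the noise level. The lower bound holds for all randomized algorithms, already with a linear outer function and a constant condition number. The upper bound covers general compositional problems with heavy-tailed noise. A second lower bound shows that the squared logarithm persists under light-tailed noise, even if we only ask that two runs agree with each other.

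## 1 Introduction

We study the stochastic compositional problem
$$\min_{w\in\mathbb R^d}F(w):=f(\mathbb E_\xi[g(w;\xi)])+r(w).\tag{1}$$
Write $g(w)=\mathbb E_\xi[g(w;\xi)]$. As in Yan, Man and Yang [1], $f\circ g$ is smooth and convex, $r$ is convex, and the noise has bounded second moments only. The objective is $\mu$-optimal strongly convex:
$$F(w)-F_*\ge\tfrac\mu2\,\mathrm{dist}(w,S)^2,$$
where $F_*$ is the optimal value and $S$ is the optimal set.

The main theorem of [1] states that $O(\log^2(\log(1/\epsilon)/\delta)/(\mu\epsilon))$ samples give $F(\hat w)-F_*\le\epsilon$ with probability $1-\delta$. This is nearly the rate of strongly convex optimization. The authors contrast it with confidence boosting [6], which runs independent trials and looks for a cluster among their outputs. Boosting assumes strong convexity, and they leave open how to relax that assumption.

Under strong convexity, a bound on the gap also gives a *confidence ball*: the output lies within $\sqrt{2\epsilon/\mu}$ of a point determined by the problem. This is why trials cluster, and why the learned parameters estimate a definite quantity. Under optimal strong convexity, the output is only known to lie near a set, which may be large.

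*Can the result of [1] be improved to give such a ball, if the algorithm may choose any optimal solution as its center?* We show that it cannot, and we determine the extra cost.

- First, we give a baseline algorithm for (1) that achieves the ball with $O(\log^2(\epsilon_0/\epsilon)\log(1/\delta)/(\mu\epsilon))$ samples, to leading order.
- Second, we prove a matching lower bound at every confidence level. This is our main result.
- Third, we prove that two accurate runs of any $T$-sample algorithm can be forced $\Omega(\sigma\log(\epsilon_0/\epsilon)/(\mu\sqrt T))$ apart. This holds with light-tailed noise and a shared random seed, and it is also tight.

The table gives the leading orders. The last two entries of its right column are new.

| Quantity | Strongly convex | Optimal strongly convex |
|---|---|---|
| Samples for expected gap $\epsilon$ | $\frac{\sigma^2}{\mu\epsilon}$ | $\frac{\sigma^2}{\mu\epsilon}$ |
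| Samples for a ball of radius $\sqrt{2\epsilon/\mu}$ | $\frac{\sigma^2\log(1/\delta)}{\mu\epsilon}$ | $\frac{\sigma^2\log^2(\epsilon_0/\epsilon)\log(1/\delta)}{\mu\epsilon}$ |
| Squared distance between two $\epsilon$-accurate runs, $T$ large | $\frac{\sigma^2}{\mu^2T}$ | $\frac{\sigma^2\log^2(\epsilon_0/\epsilon)}{\mu^2T}$ |

## 2 Related Work

**Stochastic Compositional Problems.** Non-asymptotic analysis began with Wang, Fang and Liu [16]. After [1], optimal orders in expectation were obtained under layerwise convexity [20] and under mean-square smoothness [13]. These results do not single out a solution when there are many.

**Robust Stochastic Methods.** Heavy tails are usually handled by truncation [1, 15] or by robust distance estimation, a device of Nemirovsky and Yudin developed in [6, 12]. Holland [11] observes that the latter breaks down without strong convexity, because good candidates can be far apart. We quantify what it costs any algorithm to keep them together.

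**Reproducibility and Solution Selection.** The closest work is that of Ahn et al. [2]. For smooth problems with normalized constants, they find that the squared distance between two $\epsilon$-accurate runs has order $\sigma^2/(T\epsilon^2)$ under convexity and $\min\{\sigma^2/T,\epsilon\}$ under strong convexity. For quadratic growth, these bounds leave a factor $\epsilon^{-2}$ undetermined, which we resolve. Later work treats acceleration and minimax problems [18], and gives sufficient query counts for high-probability reproducibility [21]. Kassing, Weissmann and Döring [14] steer stochastic gradient descent to the minimum-norm solution, at polynomially slower rates. We know of no earlier lower bound that separates quadratic growth from strong convexity for every choice of target solution.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $u_+$ for the coordinatewise positive part. The letters $c,C$ and all $O(\cdot)$ terms involve absolute constants only. The following is the assumption of [1], together with its bound on the initial gap.

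**Assumption 1.**

- (i) $f$ is $C_f$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz.
- (ii) $\nabla g$ is $L_g$-Lipschitz.
- (iii) $\varphi:=f\circ g$ is convex, $r$ is proper, closed and convex, and $F$ is $\mu$-optimal strongly convex.
- (iv) For every $w$, the estimates $g(w;\xi)$ and $\nabla g(w;\xi)$ are unbiased, and
$$\mathbb E\|\nabla g(w;\xi)\|^2\le C_g^2,\quad \mathbb E\|\nabla g(w;\xi)-\nabla g(w)\|^2\le\sigma_1^2,\quad \mathbb E\|g(w;\xi)-g(w)\|^2\le\sigma_0^2 .$$
- (v) A point $w_0$ is given with $F(w_0)-F_*\le\epsilon_0=:\mu D^2$.

Then $\varphi$ is $L$-smooth for $L=\max\{\mu,\ C_fL_g+C_g^2L_f\}$. Put $\kappa=L/\mu$.

An *algorithm* knows $f$, $r$, $w_0$ and the constants. It may use a random seed and unlimited computation. Each query at a point $w$ returns $g(w;\xi)$ and $\nabla g(w;\xi)$ for a fresh sample $\xi$. The queries and the output $\hat w$ lie in $\operatorname{dom}r$. All algorithms of [1] have this form.

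**Definition 1.** An algorithm has a *$(\rho,\delta)$-confidence ball* on a class of instances if each problem $(f,g,r,w_0)$ in the class has a point $w^\dagger\in S$ such that
$$\Pr(\|\hat w-w^\dagger\|\le\rho)\ge1-\delta$$
under every admissible noise distribution. The point $w^\dagger$ may depend on the algorithm.

We use two known facts.

**Lemma 1** (robust distance estimation [6, 12]). *Let $x_1,\dots,x_J$ be independent, each within $\rho$ of a fixed point $x$ with probability at least $2/3$. Return the $x_i$ that is the center of the smallest ball containing more than half of the points. It is within $3\rho$ of $x$ with probability at least $1-e^{-J/18}$.*

**Lemma 2** ([1, Appendix B.4]). *Let $\eta\le1/(2L)$ and $w'=\operatorname{prox}_{\eta r}(w-\eta(\nabla\varphi(w)+\varepsilon))$. For every $x\in\operatorname{dom}r$,*
$$F(w')-F(x)\le\frac{\|w-x\|^2-\|w'-x\|^2}{2\eta}+\eta\|\varepsilon\|^2-\langle\varepsilon,w-x\rangle .$$

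**Remark.** Let $f(y)=y$, and start from an expected gap $\epsilon'$. By Lemma 2, the average of $n$ stochastic proximal gradient iterates has expected gap at most $\epsilon'/(\mu\eta n)+\eta\sigma_1^2$. Restarting as in [10] therefore reaches expected gap $\epsilon$ with $O(\sigma_1^2/(\mu\epsilon)+\kappa\log(\epsilon_0/\epsilon))$ samples. If $S$ is a single point, Lemma 1 turns this into a confidence ball at the cost of a factor $\log(1/\delta)$. These are the known upper bounds in the first two rows of the table.

## 4 A Baseline: Following the Noiseless Path

A natural target is the limit of the exact proximal gradient method. Set $\eta=1/(2L)$, $\bar w_0=w_0$ and $\bar w_{t+1}=\operatorname{prox}_{\eta r}(\bar w_t-\eta\nabla\varphi(\bar w_t))$. The next lemma is a standard finite-length estimate; compare [3].

**Lemma 3.** *For all $t$, $\sum_{s\ge t}\|\bar w_{s+1}-\bar w_s\|\le6De^{-t/(16\kappa)}$. The sequence $\bar w_t$ converges to a point $w^\dagger\in S$.*

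Algorithm 1 stays close to this path because the exact update is nonexpansive, as in [2, 9]. To control the compositional bias, it tracks $g(w_t)$ using Jacobians, in the spirit of [5]. The Jacobians are sampled at random points of each step, which makes the increments unbiased [19].

> **Algorithm 1** $(w_0,N,M,\ell)$, with $N$ even
>
> 1. Let $y_0$ be the mean of $M$ samples of $g(w_0;\xi)$.
> 2. For $t=0,\dots,N-1$:
>    - Let $z_t$ be the mean of $\lceil M/N\rceil$ samples of $\nabla g(w_t;\xi)$.
>    - Set $w_{t+1}=\operatorname{prox}_{\eta r}(w_t-\eta z_t^\top\nabla f(y_t))$.
>    - Set $\Delta_t=w_{t+1}-w_t$ and $k_t=\max\{1,\lceil M\|\Delta_t\|/\ell\rceil\}$.
>    - Set $y_{t+1}=y_t+\frac1{k_t}\sum_{i\le k_t}\nabla g(w_t+U_i\Delta_t;\xi_i)\Delta_t$, with fresh $U_i$ uniform on $[0,1]$.
> 3. Output $\hat w=\frac2N\sum_{t=N/2+1}^Nw_t$.

Define
$$\sigma^2=C_f^2\sigma_1^2+C_g^2L_f^2(\sigma_0^2+C_g^2D^2),\qquad\kappa_f=C_g^2L_f/\mu .$$
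For $f(y)=y$ we have $\sigma=\sigma_1$ and $\kappa_f=0$, and the sequence $y_t$ can be omitted.

**Theorem 1.** *Suppose Assumption 1 holds. Let $0<\rho\le a\le D$ and $\Lambda=\log(6D/a)$. For suitable $N,M,\ell$, there is a deterministic point $\bar w$ with $\|\bar w-w^\dagger\|\le a$ such that Algorithm 1 satisfies*
$$\mathbb E\|\hat w-\bar w\|^2\le\rho^2,\qquad \mathbb EF(\hat w)-F_*\le\mu a^2/4 .$$
*Its expected number of samples is*
$$O\Big(\frac{\sigma^2\Lambda^2}{\mu^2\rho^2}+\kappa\Lambda+\kappa\kappa_f^2\Lambda^3\Big).\tag{2}$$

The trials now cluster, so Lemma 1 applies without strong convexity.

**Theorem 2.** *Under Assumption 1, for $\rho\le D$ and $\delta\le1/2$, there is an algorithm with a $(\rho,\delta)$-confidence ball. Its number of samples is always at most $\log(1/\delta)$ times the bound (2), with $\Lambda=\log(6D/\rho)$.*

**Remark.** For $\rho=\sqrt{2\epsilon/\mu}$, the leading term is $\sigma^2\log^2(\epsilon_0/\epsilon)\log(1/\delta)/(\mu\epsilon)$. Restarted methods are cheaper because they spend few samples on their early stages. Later stages repair the resulting error in the objective, but they need not repair a displacement along $S$.

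## 5 Matching Lower Bounds

One might hope to remove the squared logarithm with a better target or a better algorithm. We show that neither helps.

Fix $\mu,D,\sigma_0,\sigma_1>0$. Let $\mathcal C$ be the class of instances of Assumption 1, in any dimension, for which $f(y)=y$, $w_0=0$, $r$ is the indicator of a compact convex set, and
$$L_g=10^6\mu,\qquad C_g^2=(400\mu D)^2+\sigma_1^2 .$$
The condition number is thus an absolute constant, and $\sigma_0$ may be arbitrarily small.

**Theorem 3** (main result). *Let $\rho\le10^{-5}D$. For every algorithm using at most $T$ samples, there are two instances in $\mathcal C$ that differ only in their noise distributions and satisfy*
$$\max_\pm\ \Pr\nolimits_\pm\big(\|\hat w-w^\dagger\|>\rho\big)\ \ge\ \frac12\exp\Big(-\frac{C\,T\mu^2\rho^2}{\sigma_1^2\log^2(D/\rho)}\Big)\qquad\text{for every }w^\dagger\in S.$$

Together with Theorem 2, this gives the exact order.

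**Corollary 1.** *For $\rho\le\min\{10^{-5}D,\ \sigma_1/\mu\}$ and $\delta\le1/4$, the optimal sample complexity of a $(\rho,\delta)$-confidence ball on $\mathcal C$ is*
$$\Theta\Big(\frac{\sigma_1^2\log^2(D/\rho)\log(1/\delta)}{\mu^2\rho^2}\Big).$$

**Remark.** At fixed $\delta$, the bound of [1] has an overhead of $(\log\log(1/\epsilon))^2$ over $1/(\mu\epsilon)$. A confidence ball of the corresponding radius needs an overhead of $\log^2(1/\epsilon)$.

Theorem 3 uses rare large errors, and it uses the requirement that the target be independent of the noise distribution. At constant confidence, neither is needed.

**Theorem 4.** *Let $a\le D/20$ and $\gamma>0$. Run any algorithm that uses at most $T\ge1$ samples twice, with independent samples and with either shared or independent seeds. Call the outputs $\hat w,\hat w'$. There is an instance in $\mathcal C$, whose gradient noise is Gaussian up to a bounded term, on which*
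$$\Pr\Big(\mathrm{dist}(\hat w,S)\le a\ \text{ and }\ \|\hat w-\hat w'\|\le\frac{c\,\sigma_1\log(D/a)}{\mu\sqrt T}\Big)\le\gamma .$$

**Remark.** If the expected gap is at most $\epsilon$, then $\mathrm{dist}(\hat w,S)\le a:=2\sqrt{\epsilon/\mu}$ with probability at least $1/2$. For $\epsilon\le\epsilon_0/1600$, the deviation $\mathbb E\|\hat w-\hat w'\|^2$ studied in [2] is therefore $\Omega(\sigma_1^2\log^2(\epsilon_0/\epsilon)/(\mu^2T))$. Theorem 1 attains this order once $T$ exceeds (2) evaluated at $\rho=a$.

### 5.1 Analysis: Proof Sketch

We state the main lemmas and derive Theorem 3 from them. The lemmas and Theorem 4 are proved in Appendix B.

**A function with many scales.** Split $\mathbb R^d$ into $K$ blocks of dimension $q$, and write $w=(w^1,\dots,w^K)$. A vector in one block is regarded as a vector in $\mathbb R^d$. Put $R_j=2^{-j}D$, and let $r$ be the indicator of
$$X=\{w:\ \|w^j\|\le R_j\text{ for all }j\}.$$
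Every $w\in X$ has norm at most $D$. For $u\in\mathbb R^K$, define
$$\Phi(u)=\max_{\lambda\in Q}\Big\{\langle\lambda,u\rangle-\tfrac12\|\lambda\|^2\Big\},\qquad Q=\Big\{\lambda\ge0:\ \sum_j\lambda_j/R_j\le8\Big\}.$$
The gradient $\lambda(u)=\nabla\Phi(u)$ is the projection of $u$ onto $Q$. Given a vector $v_j$ in each block $j$ and functions $h_j$, set
$$u_j(w)=\tfrac14R_j-\langle v_j,w\rangle+h_j(w),\qquad g(w)=75\mu\,\Phi(u(w)).\tag{3}$$

Thus $g$ penalizes $K$ constraints $u_j\le0$ at geometrically decreasing scales. The set $Q$ makes all scales share one gradient budget, so only a few of them can be strongly represented in any one gradient. Quadratic growth nevertheless holds with a constant independent of $K$.

**Lemma 4.** *Suppose $\|v_j\|\in[3/4,5/4]$. Suppose each $h_j$ is convex and nonnegative, $h_j(0)=0$, $\|\nabla h_j\|\le R_j/(16D)$, and $\nabla h_j$ is $(1100/R_j)$-Lipschitz. Then:*

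- *(a) $g$ is convex, $400\mu D$-Lipschitz and $10^6\mu$-smooth, and $u_j\le2R_j$ on $X$.*
- *(b) $F=g+r$ is $\mu$-optimal strongly convex, with $F_*=0$, $F(0)\le\mu D^2$ and $S=\{w\in X:u(w)\le0\}$.*

**Two almost invariant subspaces.** For Theorem 3, take
$$K=\Big\lfloor\log_4\frac D{10^4\rho}\Big\rfloor\ge c\log\frac D\rho,\qquad b=\frac{16\rho}K,\qquad\beta_j=\frac{\sqrt j\,b}{R_j}.$$
Let $v_j,n_j$ be orthonormal vectors in block $j$, and define the subspaces
$$E^\pm=\{w:\ \langle n_j,w\rangle=\pm\beta_j\langle v_j,w\rangle\text{ for all }j\}.$$

We want gradient errors of size $O(\mu b)$ to be able to confine an algorithm to either subspace. Tilting block $j$ by $\beta_j$ through errors alone would require size $\mu\sqrt j\,b$. We therefore let the objective supply the tilt. Block $j$ contributes to the gradient only when most coarser constraints are nearly satisfied. The coarser blocks then record which subspace the query lies in, and $h_j$ reads this record.

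Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$. Set
$$m_j=\frac{32}j\sum_{i\le j}\sqrt i\,n_i,\qquad \ell_j(w)=\frac{\langle m_j-\sqrt j\,n_j,\ w\rangle}{jb},\qquad h_j(w)=\frac{jb^2}{R_j}H(\ell_j(w)).\tag{4}$$

**Lemma 5.** *The functions (4) satisfy the hypotheses of Lemma 4. With $\Gamma=36000\mu b$:*

- *(a) For each sign and every $w\in E^\pm\cap X$, $\ \mathrm{dist}(\nabla g(w),E^\pm)\le\Gamma$.*
- *(b) For every $w\in S$, $\ \max_\pm\mathrm{dist}(w,E^\pm)\ge2\rho$.*

Let $P^\pm$ be the orthogonal projector onto $E^\pm$. By (a), heavy-tailed noise can make $g$ look like $g\circ P^\pm$. This adapts the rare-event construction used for mean estimation [7].

**Lemma 6.** *Let $\zeta=\min\{\rho,\ \sigma_0/\sigma_1,\ \Gamma/(2L_g)\}$. For each sign there is a random function $g^\pm(\cdot;\xi)$, with $\xi\in\{0,1\}$ and mean $g$, that defines an instance in $\mathcal C$. It satisfies $\Pr(\xi=0)\ge e^{-4\Gamma^2/\sigma_1^2}$. Moreover, $g^\pm(\cdot;0)=g\circ P^\pm$ in a neighborhood of every $w\in X$ with $\mathrm{dist}(w,E^\pm)<\zeta/2$.*

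**Proof of Theorem 3.** We hide the subspaces by a random rotation, as in [17]. Draw the orthonormal pairs $(v_j,n_j)$ uniformly and independently, and put
$$v_j^\pm=v_j\pm\beta_jn_j,\qquad n_j^\pm=\frac{n_j\mp\beta_jv_j}{\sqrt{1+\beta_j^2}}.$$
The vectors $n_j^\pm$ form an orthonormal basis of $(E^\pm)^\perp$, and $v_j^\pm\in E^\pm$.

The function $g$ depends on $w$ only through the numbers $\langle v_j,w\rangle$ and $\langle n_j,w\rangle$. At the point $P^\pm w$, these equal
$$\frac{\langle v_j^\pm,w\rangle}{1+\beta_j^2}\qquad\text{and}\qquad\pm\frac{\beta_j\langle v_j^\pm,w\rangle}{1+\beta_j^2}.$$
Hence the function $g\circ P^\pm$ is determined by $(v_j^\pm)_j$ alone.

For each sign, consider the *ideal run*, in which the algorithm receives exact values and gradients of $g\circ P^\pm$. Its queries and output are functions of $(v_j^\pm)_j$ and the seed. Given these, $n_j^\pm$ is uniform among the unit vectors of block $j$ orthogonal to $v_j^\pm$. So each query, and the output, satisfies
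$$\mathbb E\,\mathrm{dist}(w,E^\pm)^2\le D^2/(q-1).$$

Call the run *confined* if all these points are at distance less than $\zeta/2$ from $E^\pm$. Take $q\ge1+16(T+1)D^2/\zeta^2$. By Markov's inequality and a union bound, the two probabilities of not being confined sum to at most $1/2$. We can therefore fix the pairs $(v_j,n_j)$ so that each ideal run is confined with probability at least $1/2$ over the seed.

Now use the two instances of Lemma 6. Given $w^\dagger\in S$, Lemma 5(b) provides a sign with $\mathrm{dist}(w^\dagger,E^\pm)\ge2\rho$. Suppose the ideal run for this sign is confined and all $T$ samples have $\xi=0$. These events are independent, so both occur with probability at least $\frac12e^{-4T\Gamma^2/\sigma_1^2}$.

By induction on the queries, the actual run then equals the ideal run. Consequently $\|\hat w-w^\dagger\|\ge2\rho-\zeta/2>\rho$. Since $\Gamma=O(\mu\rho/K)$, the theorem follows. ∎

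**The idea for Theorem 4.** We use (3) with $h_j=0$, and distribute Gaussian noise over the blocks according to the shared budget. If an algorithm spends $T_j$ samples on block $j$, that block of an accurate output has variance of order at least $\sigma_1^2/(\mu^2T_j)$. Since $\sum_jT_j\le T$, we get $\sum_j1/T_j\ge K^2/T$. Appendix B.4 gives a rigorous version for adaptive algorithms, using a correlation argument of the fingerprinting type [4, 8].

## 6 Conclusion

Optimal strong convexity is as good as strong convexity for reducing the objective. For estimating a fixed solution, it costs an additional factor of order $\log^2(\epsilon_0/\epsilon)$ at every confidence level. The same factor governs the agreement of independent runs.

Our lower bounds use a dimension that grows with $T$, and they concern algorithms that evaluate each sample at one point. They match the Jacobian-noise term of (2). We do not know whether the terms involving $L_f$ must carry the same logarithms.

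## Appendix A Proofs in Section 4

### A.1 Proof of Lemma 3

Let $G_t=F(\bar w_t)-F_*$. We apply Lemma 2 twice, with $\varepsilon=0$ and $w=\bar w_t$. The choice $x=\bar w_t$ gives
$$L\|\bar w_{t+1}-\bar w_t\|^2\le G_t-G_{t+1}.$$
Next, let $x$ lie a fraction $\theta$ of the way from $\bar w_t$ to its projection on $S$. Convexity and quadratic growth give $G_{t+1}\le(1-\theta+2\kappa\theta^2)G_t$. With $\theta=1/(4\kappa)$ this becomes $G_t-G_{t+1}\ge G_t/(8\kappa)$, so $G_t\le\mu D^2e^{-t/(8\kappa)}$.

If $G_t=0$, the path has stopped. Otherwise,
$$\|\bar w_{t+1}-\bar w_t\|\le\frac{G_t-G_{t+1}}{\sqrt{L(G_t-G_{t+1})}}\le\frac{G_t-G_{t+1}}{\sqrt{\mu G_t/8}}\le\sqrt{\frac{32}\mu}\big(\sqrt{G_t}-\sqrt{G_{t+1}}\big).$$
Summing proves the length bound. The limit lies in $S$ because $G_t\to0$ and $F$ is closed. ∎

### A.2 Proof of Theorem 1

Choose $N=2\lceil16\kappa\Lambda\rceil$, $\ell=6D+2\rho\sqrt N$, and
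$$\Sigma^2=C_f^2\sigma_1^2+C_g^2L_f^2(\sigma_0^2+C_g^2\ell^2),\qquad M=\lceil(4N\eta\Sigma/\rho)^2\rceil .$$
Then $\nu:=\Sigma/\sqrt M\le\rho/(4N\eta)$.

**Gradient error.** Write $\varepsilon_t=z_t^\top\nabla f(y_t)-\nabla\varphi(w_t)=\varepsilon_t'+\varepsilon_t''$, where
$$\varepsilon_t'=\nabla g(w_t)^\top\big(\nabla f(y_t)-\nabla f(g(w_t))\big),\qquad\varepsilon_t''=(z_t-\nabla g(w_t))^\top\nabla f(y_t).$$
Given the history before $z_t$ is drawn, $\varepsilon_t'$ is fixed and $\varepsilon_t''$ has mean zero. Also $\mathbb E\|\varepsilon_t''\|^2\le C_f^2\sigma_1^2N/M$.

The sequence $y_t-g(w_t)$ is a martingale. Given the history up to $w_{t+1}$, its increment has second moment at most $C_g^2\|\Delta_t\|^2/k_t\le C_g^2\ell\|\Delta_t\|/M$. Suppose that $\mathbb E\sum_{s<t}\|\Delta_s\|\le\ell$. Then $\mathbb E\|y_t-g(w_t)\|^2\le(\sigma_0^2+C_g^2\ell^2)/M$, and hence
$$\mathbb E\|\varepsilon_t'\|^2\le\nu^2,\qquad\mathbb E\|\varepsilon_t\|^2\le N\nu^2.\tag{5}$$

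**Distance to the noiseless path.** Put $x_t=w_t-\bar w_t$ and $d_t=\nabla\varphi(w_t)-\nabla\varphi(\bar w_t)$. Monotonicity of $\partial r$ gives $\langle x_t-x_{t+1}-\eta(d_t+\varepsilon_t),x_{t+1}\rangle\ge0$, that is,
$$\|x_{t+1}\|^2+\|x_{t+1}-x_t\|^2\le\|x_t\|^2-2\eta\langle d_t+\varepsilon_t,x_{t+1}\rangle .$$
Since $\varphi$ is convex and smooth, $\langle d_t,x_t\rangle\ge\|d_t\|^2/L$. This implies $-2\eta\langle d_t,x_{t+1}\rangle\le\frac14\|x_{t+1}-x_t\|^2$. Applying Young's inequality to $\langle\varepsilon_t,x_{t+1}-x_t\rangle$ yields
$$\|x_{t+1}\|^2+\tfrac14\|x_{t+1}-x_t\|^2\le\|x_t\|^2+2\eta^2\|\varepsilon_t\|^2-2\eta\langle\varepsilon_t,x_t\rangle.\tag{6}$$

We claim that for $t\le N$,
$$A_t:=\mathbb E\|x_t\|^2+\tfrac14\sum_{s<t}\mathbb E\|x_{s+1}-x_s\|^2\le\rho^2t/N .$$
This holds at $t=0$. If it holds at $t$, then Lemma 3 and Cauchy–Schwarz give
$$\mathbb E\sum_{s<t}\|\Delta_s\|\le6D+2\rho\sqrt N=\ell.$$
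So (5) applies, and (6) gives $A_{t+1}-A_t\le2\eta^2N\nu^2+2\eta\nu\rho\le\rho^2/N$. This proves the claim.

Let $\bar w$ be the average of $\bar w_{N/2+1},\dots,\bar w_N$. By convexity, $\mathbb E\|\hat w-\bar w\|^2\le\rho^2$. Lemma 3 gives $\|\bar w_t-w^\dagger\|\le a$ for $t\ge N/2$, so $\|\bar w-w^\dagger\|\le a$.

**Objective gap.** For $t\ge N/2$ we have $\mathbb E\|w_t-w^\dagger\|^2\le4a^2$. Average Lemma 2 with $x=w^\dagger$ over $t=N/2,\dots,N-1$. Since $N\eta\ge16\Lambda/\mu\ge28/\mu$,
$$\mathbb EF(\hat w)-F_*\le\frac{4a^2}{N\eta}+\eta N\nu^2+2a\nu\le\frac{5a^2}{N\eta}\le\frac{\mu a^2}4 .$$

**Samples.** The expected count is at most $M+(M+N)+\mathbb E\sum_tk_t\le3M+2N$. Substituting $N\eta=O(\Lambda/\mu)$ and $\ell^2=O(D^2+\rho^2\kappa\Lambda)$ gives (2). ∎

### A.3 Proof of Theorem 2

Apply Theorem 1 with both radii equal to $\rho'=\rho/15$. Then $\mathbb E\|\hat w-w^\dagger\|^2\le4\rho'^2$. Stop a trial and return $w_0$ if it would use more than $6(3M+2N)$ samples.

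By Markov's inequality, a trial ends within $5\rho'$ of $w^\dagger$ with probability at least $1-\frac4{25}-\frac16\ge\frac23$. Apply Lemma 1 to $\lceil18\log(1/\delta)\rceil$ independent trials. The point $w^\dagger$ of Lemma 3 does not depend on the noise distribution, as Definition 1 requires. ∎

## Appendix B Proofs in Section 5

### B.1 Proof of Lemma 4

**(a)** The function $\Phi$ is convex, $1$-smooth and nondecreasing in each coordinate. Each $u_j$ is convex, so $g$ is convex.

The map $h=(h_j)_j$ is $\frac1{16}$-Lipschitz, so the Jacobian of $u$ has operator norm at most $\frac54+\frac1{16}\le\frac43$. Every $\lambda\in Q$ has $\|\lambda\|\le8R_1=4D$. Since $\nabla g=75\mu\sum_j\lambda_j\nabla u_j$, we get $\|\nabla g\|\le400\mu D$. The Lipschitz constant of $\nabla g$ is at most
$$75\mu\Big(\frac{16}9+\max_{\lambda\in Q}\sum_j\frac{1100\lambda_j}{R_j}\Big)\le10^6\mu .$$
On $X$ we have $h_j\le R_j/16$, and therefore $u_j\le2R_j$.

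**(b)** We first show that
$$\tfrac13\|u_+\|^2\le\Phi(u)\le\tfrac12\|u_+\|^2\qquad\text{whenever }u_j\le2R_j\text{ for all }j.\tag{7}$$
The upper bound follows by maximizing over all $\lambda\ge0$.

For the lower bound, let $s=\|u_+\|>0$. Set $\lambda_j=(u_j)_+$ if $R_j\ge s/4$, and $\lambda_j=0$ otherwise. A geometric sum gives $\sum_j\lambda_j/R_j\le s\cdot8/s=8$, so $\lambda\in Q$. The omitted coordinates of $u_+$ have squared norm at most $4\cdot\frac43(s/4)^2=s^2/3$. Thus $\Phi(u)\ge\frac12\|\lambda\|^2\ge s^2/3$, which proves (7).

Now take $w\in X$. If $u_j>0$, then $\langle v_j,w\rangle+u_j=R_j/4+h_j\le5R_j/16$. The point $R_jv_j/\|v_j\|$ has inner product at least $3R_j/4$ with $v_j$. Move block $j$ toward that point until $\langle v_j,w\rangle$ has increased by $u_j$. This uses a fraction at most $16u_j/(7R_j)$ of a segment of length at most $2R_j$.

Doing so in every violated block gives a point $w'\in X$ with
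$$\|w'-w\|\le\tfrac{32}7\|u(w)_+\|,\qquad\|u(w')_+\|\le\|h(w')-h(w)\|\le\tfrac27\|u(w)_+\| .$$
Iterating, we converge to a point of $X$ with $u\le0$, at distance at most $\frac{32}5\|u(w)_+\|\le7\|u(w)_+\|$ from $w$.

By (7), $F_*=0$ and $S=\{w\in X:u(w)\le0\}$. Moreover,
$$\mathrm{dist}(w,S)^2\le147\,\Phi(u(w))\le2F(w)/\mu.$$
Finally, $F(0)\le\frac{75\mu}{32}\sum_jR_j^2\le\mu D^2$. ∎

### B.2 Proof of Lemma 5

Each $h_j$ is convex and nonnegative, and vanishes at $0$. We have $\|m_j\|\le32$, so $\|m_j-\sqrt jn_j\|\le33\sqrt j$. Also
$$\nabla h_j=\frac b{R_j}H'(\ell_j)\,(m_j-\sqrt j\,n_j).\tag{8}$$
Hence $\nabla h_j$ is $(33^2/R_j)$-Lipschitz and $\|\nabla h_j\|\le33\beta_j$. The choice of $K$ gives
$$528\sqrt j\,bD\le8448\rho D\le R_K^2\le R_j^2.$$
Therefore $33\beta_j\le R_j/(16D)$. So Lemma 4 applies, and $\beta_j\le1$.

**(a)** Let $w\in E^\pm\cap X$, $u=u(w)$ and $\lambda=\lambda(u)$. The optimality conditions for projection onto $Q$ give a multiplier $\tau\ge0$ with $\lambda_i=(u_i-\tau/R_i)_+$ for all $i$.

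Suppose $\lambda_j>0$. Then $\tau<R_ju_j\le2R_j^2$, so
$$\sum_{i\le j}\frac{(u_i)_+}{R_i}\le\sum_{i\le j}\frac{\lambda_i}{R_i}+\tau\sum_{i\le j}R_i^{-2}\le8+\frac83\le11 .$$
Put $\theta_i=\langle v_i,w\rangle/R_i\in[-1,1]$. Since $h_i\ge0$, we have $\theta_i\ge\frac14-(u_i)_+/R_i$. On $E^\pm$ we also have $\langle n_i,w\rangle=\pm\sqrt i\,b\,\theta_i$. Consequently,
$$\pm\ell_j(w)=\frac{32}{j^2}\sum_{i\le j}i\theta_i-\theta_j\ \ge\ \frac{32}{j^2}\Big(\frac{j^2}8-11j\Big)-1=3-\frac{352}j .$$

Recall that $v_j^\pm=v_j\pm\beta_jn_j$. There are two cases.

- If $j\ge176$, then $H'(\ell_j)=\pm1$, and (8) gives $\nabla u_j=-v_j^\pm\pm(b/R_j)m_j$.
- If $j<176$, then (8) gives $\|\nabla u_j+v_j^\pm\|\le(32+2\sqrt j)b/R_j$.

So $\|\nabla u_j+v_j^\pm\|\le60b/R_j$ whenever $\lambda_j>0$. As $v_j^\pm\in E^\pm$,
$$\mathrm{dist}(\nabla g(w),E^\pm)\le75\mu\sum_j\lambda_j\frac{60b}{R_j}\le36000\mu b .$$

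**(b)** Let $w\in S$, $t_j=\langle v_j,w\rangle$ and $s_j=\langle n_j,w\rangle$. Then $t_j\ge R_j/4$, and
$$\sum_\pm\mathrm{dist}(w,E^\pm)^2=\sum_j\frac{(s_j-\beta_jt_j)^2+(s_j+\beta_jt_j)^2}{1+\beta_j^2}\ge\sum_j\beta_j^2t_j^2\ge\frac{b^2}{16}\sum_{j\le K}j\ge\frac{K^2b^2}{32}.$$
One of the two distances is therefore at least $Kb/8=2\rho$. ∎

### B.3 Proof of Lemma 6

Fix a sign and omit it. Let $\psi=g\circ P-g$. On $E$ we have $\psi=0$ and $\nabla\psi=(P-I)\nabla g$. So $\|\nabla\psi\|\le\Gamma$ on $E\cap X$, by Lemma 5(a).

Let $\mathcal N$ be the closed $\zeta$-neighborhood of $E\cap X$, which is convex. Since $\nabla\psi$ is $2L_g$-Lipschitz,
$$\|\nabla\psi\|\le2\Gamma\quad\text{and}\quad|\psi|\le2\Gamma\zeta\qquad\text{on }\mathcal N.$$

Let $U$ have a smooth symmetric density supported in the ball of radius $\zeta/2$, and put $\mathcal R(w)=\mathbb E\,\mathrm{Proj}_{\mathcal N}(w+U)$. This map is smooth and $1$-Lipschitz, and it takes values in $\mathcal N$. It is the identity within distance $\zeta/2$ of $E\cap X$. Define
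$$g(w;\xi)=g(w)+\Big(1-\frac\xi\pi\Big)\psi(\mathcal R(w)),\qquad\xi\sim\mathrm{Bernoulli}(\pi),\qquad\frac{1-\pi}\pi=\frac{\sigma_1^2}{4\Gamma^2}.$$

The factor $1-\xi/\pi$ has mean zero and variance $(1-\pi)/\pi$. So the gradient variance is at most $\sigma_1^2$, and the value variance is at most $\sigma_1^2\zeta^2\le\sigma_0^2$. With Lemma 4, this shows that the instance lies in $\mathcal C$. Also
$$1-\pi=(1+4\Gamma^2/\sigma_1^2)^{-1}\ge e^{-4\Gamma^2/\sigma_1^2}.$$

Finally, $P$ acts on each block separately, so it maps $X$ into $X$. Thus $\mathrm{dist}(w,E\cap X)=\mathrm{dist}(w,E)$ for $w\in X$. If this distance is less than $\zeta/2$, then $\mathcal R$ is the identity near $w$, and there $g(\cdot;0)=g+\psi=g\circ P$. ∎

### B.4 Proof of Theorem 4

We first analyze a Gaussian game. Fix $K,T,D$ and a number $B>0$. Let $v_j$ and $Z_{t,j}$ be independent $N(0,I_q/q)$ vectors in block $j$. In each round $t\le T$, a randomized player does the following.

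1. It chooses $w_t$ and is told $\langle v_j,w_t\rangle$ for all $j$.
2. It chooses scalars $c_{t,j}$ with $\sum_jc_{t,j}^2/R_j^2\le B^2$.
3. It is told $Y_{t,j}=c_{t,j}v_j+Z_{t,j}$ for all $j$.

The player then outputs $x\in X$.

**Lemma 7.** *Let $x'\in X$ be any random vector independent of $(Z_{t,j})$, and put $W=\sum_{t,j}c_{t,j}Z_{t,j}/R_j$. As $q\to\infty$,*
$$\langle x-x',W\rangle=\sum_j\frac{\langle x,v_j\rangle}{R_j}+o(1),\qquad\|W\|\le B\sqrt T+o(1).$$
*Here $o(1)$ tends to zero in probability, uniformly over players and over $x'$.*

*Proof.* All coefficients satisfy $|c_{t,j}|\le BD$. The variables $\langle x',Z_{t,j}\rangle$ have second moment at most $D^2/q$, and the variables $\langle Z_{s,j},Z_{t,j}\rangle-\mathbf 1_{s=t}$ have second moment at most $2/q$. This gives $\langle x',W\rangle=o(1)$ and the bound on $\|W\|$.

It remains to show that $\langle x,\ v_j-\sum_tc_{t,j}Z_{t,j}\rangle=o(1)$ for each $j$. Condition on the seed and on the Gaussian vectors of all other blocks, and drop the index $j$.

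Apply Gram–Schmidt to the block-$j$ parts of $w_1,\dots,w_T,x$, inserting a new unit vector at each linear dependence. This gives orthonormal vectors $e_1,\dots,e_{T+1}$. We may reveal $\langle v,e_t\rangle$ in step 1 of round $t$, since these numbers determine the original answers. Let $\mathcal F_t$ be the information after round $t$. Then $e_{t+1}$ is $\mathcal F_t$-measurable.

Let $P_t$ project onto $\{e_1,\dots,e_t\}^\perp$ within the block, and put $\Pi_t=1+\sum_{s\le t}c_s^2$. We claim that
$$P_tv\mid\mathcal F_t\ \sim\ N\Big(\Pi_t^{-1}P_t\sum_{s\le t}c_sY_s,\ \frac{P_t}{q\Pi_t}\Big).$$
This holds at $t=0$. Under this law, $\langle v,e_{t+1}\rangle$ is independent of $P_{t+1}v$, so revealing it leaves the law of $P_{t+1}v$ unchanged. After that, $c_{t+1}$ is known, and $(I-P_{t+1})Y_{t+1}$ is a known vector plus independent noise. Observing $P_{t+1}Y_{t+1}$ then gives the usual Gaussian posterior update, which proves the claim at $t+1$.

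Set
$$V_t=v-\sum_{s\le t}c_sZ_s=\Pi_tv-\sum_{s\le t}c_sY_s.$$
By the claim, $\langle e_{t+1},V_t\rangle$ is conditionally centered, with variance $\Pi_t/q\le(1+TB^2D^2)/q$. For $s>t$, the vector $Z_s$ is independent of $e_{t+1}$. Hence
$$\langle e_{t+1},V_T\rangle=\langle e_{t+1},V_t\rangle-\sum_{s>t}c_s\langle e_{t+1},Z_s\rangle=o(1),\qquad t=0,\dots,T.$$
The block-$j$ part of $x$ lies in the span of $e_1,\dots,e_{T+1}$ and has norm at most $D$. So $\langle x,V_T\rangle=o(1)$. ∎

**The instance.** Let $K=\lfloor\log_2(D/(10a))\rfloor\ge c\log(D/a)$, so that $a\le R_K/10$. Use (3) with $h_j=0$. Call $v=(v_j)_j$ *regular* if $\|v_j\|\in[3/4,5/4]$ for all $j$.

The functions $\alpha_j(u)=\lambda_j(u)/(8R_j)$ are Lipschitz and nonnegative, and their sum is at most $1$. Convolving with a narrow smooth kernel gives smooth functions $\tilde\alpha_j$ with the same properties and with $|\tilde\alpha_j-\alpha_j|\le1/(2K)$. Put $\omega_j=\sqrt{(\tilde\alpha_j+1/K)/2}$. These weights have bounded derivatives and satisfy
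$$\sum_j\omega_j^2\le1,\qquad\alpha_j+\frac1{2K}\le2\omega_j^2.\tag{9}$$

Let $\chi$ be the $4$-periodic triangle wave with $\chi(s)=s$ on $[-1,1]$ and $\chi(s)=2-s$ on $[1,3]$. A sample $\xi$ consists of independent vectors $G_j\sim N(0,I_q/q)$ in block $j$ and independent $U_j$ uniform on $[0,4]$. For a small $\zeta>0$, define
$$g(w;\xi)=g(w)+\frac{\sigma_1\zeta}2\sum_j\omega_j(u(w))\,\chi(\phi_j),\qquad\phi_j=\frac{\langle G_j,w\rangle}\zeta+U_j\pmod 4 .$$

At each fixed $w$ this function is almost surely differentiable. The phases $\phi_j$ are independent, uniform, and independent of $(G_j)$. Since $\chi'=\pm1$, the vectors $Z_j=-\chi'(\phi_j)G_j$ are independent $N(0,I_q/q)$ vectors, independent of the phases. Block $j$ of the gradient is
$$-(600\mu R_j\alpha_j+\varsigma_j)\,v_j-\frac{\sigma_1}2\omega_jZ_j,\qquad\text{where }\ \varsigma_j=\frac{\sigma_1\zeta}2\sum_i\partial_j\omega_i(u)\,\chi(\phi_i).\tag{10}$$

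Choose $\zeta$, independently of $q$ and $v$, so small that
$$|\varsigma_j|\le300\mu R_j/K,\qquad\|\varsigma\|\le\sigma_1/4,\qquad\sigma_1\zeta\sqrt K\le\sigma_0.$$
Values and gradients are unbiased, and the value noise is at most $\sigma_0$. For regular $v$, the gradient variance is at most $(\frac5{16}+\frac12)^2\sigma_1^2\le\sigma_1^2$. By Lemma 4, every regular $v$ gives an instance in $\mathcal C$.

**Reduction to the game.** The block (10) equals $-\frac{\sigma_1}2\omega_j(c_jv_j+Z_j)$, where
$$c_j=\frac{2(600\mu R_j\alpha_j+\varsigma_j)}{\sigma_1\omega_j}.$$
By (9), $|c_j|\le2400\mu R_j\omega_j/\sigma_1$. Thus $\sum_jc_j^2/R_j^2\le B^2$ with $B=2400\mu/\sigma_1$.

The sampled value, the weights $\omega_j$ and the coefficients $c_j$ depend only on the numbers $\langle v_j,w\rangle$ and on the phases. So when $v$ is Gaussian, the first run is a player in the game, with the phases included in its seed. Its noise vectors $Z_{t,j}$ are independent of $v$, both seeds, the phases, and the samples of the second run. Lemma 7 therefore applies with $x=\hat w$ and $x'=\hat w'$.

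**Conclusion.** Let $\rho=K/(16B\sqrt T)$. Let $\mathcal E$ be the event that $v$ is regular, $\mathrm{dist}(\hat w,S)\le a$, and $\|\hat w-\hat w'\|\le\rho$. On $\mathcal E$ we have $\langle\hat w,v_j\rangle\ge R_j/4-5a/4\ge R_j/8$ for every $j$. By Lemma 7, on $\mathcal E$,
$$\frac K8-o(1)\le\langle\hat w-\hat w',W\rangle\le\rho\|W\|\le\frac K{16}+o(1).$$
Hence $\Pr(\mathcal E)\to0$ as $q\to\infty$, while $v$ is regular with probability tending to one. For large $q$, some regular $v$ therefore has $\Pr(\mathcal E\mid v)\le\gamma$. Since $\rho\ge c\,\sigma_1\log(D/a)/(\mu\sqrt T)$, this proves Theorem 4. ∎
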